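# Tight Leading Constants for Online Routing in Directed Networks and for Vector Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how much randomization helps against oblivious adversaries in two classical online problems whose objective is the maximum load. For virtual circuit routing in directed networks with $m$ edges, the best competitive ratio is $(1+o(1))\log_2 m$ for deterministic and randomized algorithms alike. The lower bound holds in acyclic networks with unit capacities and unit demands. For scheduling $d$-dimensional jobs on $m$ unrelated machines, with $m\to\infty$ and $d$ arbitrary, the best deterministic ratio is $(1+o(1))\log_2(md)$ and the best randomized ratio is
$$(1+o(1))\inf_{0<\theta\le\ln 2}\frac{\ln d+(e^\theta-1)\ln m}{\theta}.$$
Hence, for $d=m^\kappa$ with $\kappa$ fixed, randomization improves the leading constant if and only if $\kappa<2\ln2-1\approx0.386$.

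## 1 Introduction

We consider two generalizations of load balancing on unrelated machines. In *virtual circuit routing*, a network with $m$ capacitated edges is given. A request specifies a source, a sink and a demand, and must be served by a single path. The cost is the congestion, i.e., the largest ratio of the demand crossing an edge to its capacity. In *vector scheduling on unrelated machines*, there are $m$ machines with $d$ dimensions each. A job specifies a vector in $[0,\infty]^d$ for every machine and must be assigned to one machine. The cost is the makespan, i.e., the largest load in any dimension of any machine. The case $d=1$ is ordinary makespan minimization.

An online algorithm serves each request irrevocably before seeing the next. It is $c$-competitive if its expected cost on every fixed input is at most $c$ times the optimum. Thus, the adversary is oblivious. Throughout, $\log$ has base 2.

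Both problems have long been understood up to constant factors. Aspnes et al. [3] proved that the ratio for routing in directed networks is $\Theta(\log m)$, and Bartal and Leonardi [6] gave a logarithmic lower bound for undirected networks. For vector scheduling on unrelated machines the ratio is $\Theta(\log m+\log d)$ [13, 16]. Azar et al. [4] showed that randomization does not change the order of growth for vector scheduling on identical machines.

Much less is known about the constants. For unit jobs with restricted assignment, Azar, Naor and Rom [5] showed that the deterministic ratio is $\log m+O(1)$ and the randomized ratio is $\ln m+O(1)$. For unrelated machines, the algorithm of [3] is $4\log m$-competitive, and randomized doubling improves this to $e\log m$ (see [8]). Caragiannis [10] obtained $e\log m$ deterministically, and $2.304\log m+O(1)$ with randomization for $m\le e^{137}$. He remarked that his algorithms adapt to routing. He left open both the gaps to the bounds of [5] and whether the best ratio requires randomization. Recent progress through correlated rounding [9, 12] concerns the $L_2$ norm. To our knowledge, no randomized lower bound asymptotically above $\ln m$ was known for routing.

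In this paper, we close the gaps to first order and answer the question about randomization for both problems.

For routing in directed networks, we prove that no randomized algorithm is better than $(1-o(1))\log m$-competitive. This holds even if the network is acyclic, all capacities and demands are 1, and the requests admit edge-disjoint paths. A simple deterministic algorithm matches the bound. So the advantage of randomization found in [5] disappears in directed networks.

For vector scheduling, define
$$\rho(m,d)=\inf_{0<\theta\le\ln2}F(\theta),\qquad F(\theta)=\frac{\ln d+(e^\theta-1)\ln m}{\theta}.$$
We prove that, as $m\to\infty$ and uniformly in $d$, the deterministic ratio is $(1+o(1))\log(md)$ and the randomized ratio is $(1+o(1))\rho(m,d)$. For $d=m^{o(1)}$, which includes the setting of [10], these are asymptotic to $\log m$ and $\ln m$. For $d=m^{0.1}$ they are about $1.59\ln m$ and $1.48\ln m$. They agree to first order once $d\ge m^{2\ln2-1}$.

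The lower bounds force every algorithm to suffer the fluctuations of independent rounding, although an offline schedule avoids them. The randomized upper bound rests on an online rounding procedure that pays for these fluctuations over the $d$ dimensions of a machine, but not over the $m$ machines.

Section 2 contains preliminaries. Sections 3 and 4 give the deterministic and randomized algorithms, and Section 5 gives the lower bounds. We end with open problems in Section 6.

## 2 Preliminaries

Both problems fit the following model. There are $Q$ *resources*, and each job offers a finite set of *options*, which are non-negative load vectors on the resources. The algorithm picks one option per job and pays the maximum load. In routing, $Q=m$ and the options are paths. In vector scheduling, $Q=md$ and each machine owns $d$ resources. We write OPT for the optimal cost and discard jobs that have a zero option.

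We use the exponential weighting argument of [3] in the following form. An option is *admissible* if its entries are at most 1.

**Lemma 2.1.** *Let $\alpha>1$ and the integer $k\ge1$ satisfy $\gamma=k(\alpha^{1/k}-1)<1$. Start from arbitrary loads $x_j$ and consider jobs whose own optimum is at most 1. Cut each job into $k$ equal pieces, and give each piece the admissible option that minimizes $\Phi=\sum_j\alpha^{x_j}$. Then $\Phi$ grows by a factor of at most $1/(1-\gamma)$.*

*Proof.* Let $w^*_i$ be the optimal option of job $i$, and let $x$ and $\Phi$ take their final values. By the greedy rule and convexity, a piece of job $i$ increases the potential by at most
$$\sum_j\alpha^{x_j}\big(\alpha^{w^*_{ij}/k}-1\big)\le(\alpha^{1/k}-1)\sum_j\alpha^{x_j}w^*_{ij}.$$
Since $\sum_iw^*_{ij}\le1$, the total increase is at most $\gamma\Phi$. ∎

Let $\psi(r)=r\ln r-r+1$, which increases on $[1,2]$ from $0$ to $\ln4-1$. In vector scheduling we write $L=\ln(md)$.

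**Lemma 2.2.** *Let $T=\max\{\ln m,\,L/\ln4\}$, and let $r\in[1,2]$ satisfy $\psi(r)T=L-T$. Then $\rho(m,d)=F(\ln r)=rT$, where $F(0)$ denotes a limit. Moreover,*
$$\ln m+\log d\le\rho(m,d)\le\log(md),$$
*with equality on the right if and only if $d\ge m^{\ln4-1}$.*

*Proof.* The derivative $F'(\theta)$ has the sign of $\psi(e^\theta)\ln m-\ln d$. If $\ln d<\psi(2)\ln m$, then $T=\ln m$, and the infimum is at $\theta=\ln r<\ln2$ with value $r\ln m$. Otherwise $F$ decreases, $r=2$, and $F(\ln2)=\log(md)=2T$. The left inequality follows from $e^\theta-1\ge\theta$ and $\theta\le\ln2$. ∎

## 3 Deterministic online algorithms

We modify the algorithm of [3] so that it raises its estimate of OPT in small steps and never forgets the earlier loads.

**Theorem 3.1.** *With $Q$ resources, there is a deterministic online algorithm with competitive ratio $\log Q+O(\sqrt{\log Q\log\log Q})$.*

*Proof.* Let $\epsilon\in(0,1/2)$, $\alpha=2-\epsilon$ and $\Theta=Q\epsilon^{-1-1/\epsilon}$. The algorithm keeps an estimate $\Lambda$, initially the optimum of the first job. It maintains the invariant $\Phi=\sum_j\alpha^{\ell_j/\Lambda}\le\Theta$, where $\ell$ is the current load vector.

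For each job, it finds the option with entries at most $\Lambda$ that minimizes $\Phi$. In routing this is a shortest path computation. If there is no such option, or if taking it would violate the invariant, the algorithm multiplies $\Lambda$ by $1+\epsilon$ and tries again.

Initially $\Phi=Q\le\epsilon\Theta$. Right after an increase of $\Lambda$, Jensen's inequality gives
$$\Phi\le Q(\Theta/Q)^{1/(1+\epsilon)}=\epsilon\Theta.$$
By Lemma 2.1 with $k=1$, the estimate is therefore never increased once $\Lambda\ge\mathrm{OPT}$. The cost is at most $(1+\epsilon)\,\mathrm{OPT}\log_\alpha\Theta$. Take $\epsilon=\sqrt{\log\log Q/\log Q}$ for large $Q$. ∎

## 4 Randomized online algorithms

Our algorithm for vector scheduling computes a fractional assignment and rounds it through contests between pairs of machines. We first analyze these contests as a game.

Each resource $j$ has a value $\varphi_j$, initially 1. The game is a finite sequence of *matches*, each of which may depend on earlier outcomes. A match names two distinct machines and a size $s_j\in[0,1/3]$ for each of their resources. The player gives the sign $+1$ to one machine and $-1$ to the other. Each value $\varphi_j$ on these machines is then multiplied by $1+\sigma s_j$, where $\sigma$ is the sign of its machine.

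The game is *$C$-bounded* if there are numbers $u_j(b)\ge0$, fixed in advance, with two properties. First, $\sum_bu_j(b)\le CL$ for every $j$. Second, in every play, the sizes of $j$ in matches against machine $b$ sum to at most $u_j(b)$.

**Lemma 4.1.** *Fix $C\ge1$ and $\epsilon\in(0,1)$. There is a randomized strategy such that, in every $C$-bounded game and for any numbers $p_j\ge0$ fixed in advance, the final values satisfy*
$$\max_j\varphi_j\le de^{\epsilon L}\qquad\text{and}\qquad\sum_jp_j\varphi_j\le e^{\epsilon L}\sum_jp_j$$
*with probability $1-o(1)$ as $L\to\infty$. The strategy knows neither $u$ nor $p$.*

Fair coins would give the second inequality, but would replace $d$ by $md$ in the first. Our strategy uses fair coins until a machine becomes unlucky, and then protects that machine. This general plan goes back to Beck [7] and is used for online rounding in [14, 15]. Here we must also ensure that protecting one machine costs the others only a lower-order term.

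*Proof.* Let $\eta=\epsilon/(2C+3)$, $N=\lceil CL/\eta^3\rceil$ and $N_0=\lceil N^{3/4}\rceil$.

*The strategy.* The player keeps a weight $W_j$ for each resource, initially 1. Let $W(a)$ be the total weight of machine $a$. For a set $G$ of resources, let $s(G)$ be the weighted average of their sizes in the current match, with $s(\emptyset)=0$. We identify a machine with its set of resources.

Machine $a$ becomes *hot*, permanently, when $W(a)\ge de^{\eta L}$. A hot machine *claims* a match if $s(a)\ge\eta^2$. After its $N$-th claimed match it *retires*: it claims no more matches, and its weights are never changed again.

If neither machine claims the match, the signs are decided by a fair coin, and each $W_j$ is multiplied by $1+(\sigma-\eta)s_j$.

Otherwise, each claimant $a$ first *discounts* its weights, multiplying $W_j$ by $(1-\eta s_j)/(1-\eta s(a))$. The first $N_0$ claimed matches of a pair of machines are *forced*: a claimant receives the sign $-1$, and the weights are not changed further. All later claimed matches of the pair are *balanced*, as follows.

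The pair $\{a,b\}$ keeps two accounts $A_a,A_b$, initially 0, and the number $\tau\le2N$ of its balanced matches. Put
$$g_{ab}=\max\{0,\;2N+\tau-A_a^2-A_b^2\}.$$
Let $G_a$ consist of the resources of $a$ whose sizes in the balanced matches of this pair, including the current one, sum to more than 1. If $a$ is retired, let $G_a=\emptyset$. Define $G_b$ likewise.

Giving the sign $\sigma$ to $a$ adds $\sigma s(G_a)$ to $A_a$, adds $-\sigma s(G_b)$ to $A_b$, and increments $\tau$. Let $g^\sigma$ be the resulting value of $g_{ab}$. The player chooses $\sigma$ with probability proportional to $g^\sigma$. The weight of each $j\in G_a$ is then multiplied by $(1+\sigma s_j)/(1+\sigma s(G_a))$, and likewise for $b$ with the sign $-\sigma$.

Since $s(G_a)^2+s(G_b)^2\le1$, we have $g^{+1}+g^{-1}\ge2g_{ab}$ whenever $g_{ab}>0$. So the rule is well defined, and at all times
$$0<g_{ab}\le4N,\qquad|A_a|\le2\sqrt N,\qquad\Pr[\sigma]\le\frac{g^\sigma}{2g_{ab}}.\tag{4.1}$$

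*Hot machines are rare.* Claimed matches preserve the total weight of every machine. An unclaimed match multiplies $W(a)$ by $1+(\sigma-\eta)s(a)$ and $W(b)$ by $1+(-\sigma-\eta)s(b)$, except that retired machines are unaffected. Each of these factors has mean at most 1, and so does their product.

Stop each $W(a)$ when $a$ becomes hot. For any fixed set $B$ of machines, $\prod_{a\in B}W(a)/d$ is then a supermartingale. Hence
$$\Pr[\text{all machines of }B\text{ become hot}]\le e^{-\eta L|B|}.\tag{4.2}$$

For a resource $j$, let $y_b=\min\{1,u_j(b)\}$, and let $Y_j$ be the sum of $y_b$ over the machines $b$ that ever become hot. Take $\lambda=\eta L/2$. Expanding the product below and applying (4.2) gives
$$\mathbb E\,e^{\lambda Y_j}\le\mathbb E\prod_b\big(1+y_be^\lambda\mathbf 1[b\text{ hot}]\big)\le\exp\big(CLe^{-\eta L/2}\big)\le2$$
for large $L$. There are $e^L$ resources, so $Y_j\le4/\eta$ for all $j$ with probability at least $1-2e^{-L}$.

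*Weights stay small.* When $a$ becomes hot, $W(a)\le2de^{\eta L}$. From then on, $W(a)$ changes only in unclaimed matches with $s=s(a)<\eta^2$. For $\beta=2/\eta$, such a match satisfies
$$\mathbb E(1+(\sigma-\eta)s)^\beta\le\exp(-\beta\eta s+\beta^2s^2/2)\le1.$$
Markov's inequality and a union bound show that, with probability at least $1-e^{-L}$, every machine ends with $W(a)\le2de^{2\eta L}$.

*The first inequality.* Fix a resource $j$ of machine $a$. Until $a$ retires, the contributions to $\ln(\varphi_j/W_j)$ are as follows.

1. An unclaimed match contributes at most $2\eta s_j$.
2. A discount contributes at most $2\eta s_j-\eta^3$.
3. The forced matches against $b$ contribute nothing positive unless $b$ is hot. In that case they contribute at most $\min\{N_0,u_j(b)\}\le N_0y_b$.
4. The balanced matches against $b$ contribute at most $y_b$ before $j$ enters $G_a$. If it enters, then $y_b=1$, and the remaining contribution is a sum of terms $\ln(1+\sigma s(G_a))$. This is at most the change in $A_a$, which is at most $4\sqrt N$.

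If $b$ never becomes hot and has a balanced match with $a$, then $a$ has claimed at least $N_0$ matches against $b$. There are at most $N/N_0$ such machines. So items 3 and 4 contribute in total at most
$$E_j=(N_0+1+4\sqrt N)\,Y_j+(1+4\sqrt N)\,N/N_0,$$
which is $O(L^{3/4})$ when $Y_j\le4/\eta$.

If $a$ retires, the later matches contribute at most $CL$. This is cancelled by the $N$ terms $-\eta^3$ of item 2. Therefore, with probability $1-o(1)$, every $j$ has
$$\varphi_j\le W_je^{2\eta CL+E_j}\le2d\,e^{(2C+2)\eta L+O(L^{3/4})}\le de^{\epsilon L}.$$

*The second inequality.* Let $B_j=\{b\ne a:u_j(b)>1\}$, a fixed set. Take the product of the factors $1+\sigma s_j$ over all unclaimed matches of $a$ and all its balanced matches against $B_j$. Multiply it by $\prod_{b\in B_j}2N/g_{ab}$, and call the result $\tilde\varphi_j$. By the last inequality of (4.1), $\tilde\varphi_j$ is a non-negative supermartingale starting at 1.

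We compare $\varphi_j$ with $\tilde\varphi_j$. Forced matches are bounded as in item 3. A machine $b$ that has a balanced match with $a$ accounts for a factor of at most $e^{y_b}$ if $b\notin B_j$, and at most $g_{ab}/2N\le2\le e^{y_b}$ if $b\in B_j$. Hence $\varphi_j\le\tilde\varphi_je^{E_j}$.

By Markov's inequality, $\sum_jp_j\tilde\varphi_j\le e^{\eta L}\sum_jp_j$ with probability at least $1-e^{-\eta L}$. This completes the proof. ∎

**Theorem 4.1.** *For $d$-dimensional vector scheduling on $m$ unrelated machines, there is a randomized online algorithm with competitive ratio $(1+o(1))\rho(m,d)$ against oblivious adversaries, as $md\to\infty$.*

*Proof.* Fix $\epsilon\in(0,1/3]$ and a power of two $k\ge1/\epsilon$. Let $\alpha=e^{1-\epsilon}$ and $R=\lceil\epsilon^{-2}\rceil$. Note that $k(\alpha^{1/k}-1)\le(1-\epsilon)(1+1/k)\le1-\epsilon^2$.

*The fractional assignment.* In *epoch* $i=0,1,\dots$, the algorithm divides the loads of arriving jobs by $\Lambda_i=(1+\epsilon)^i\Lambda_0$, where $\Lambda_0$ is the optimum of the first job. Epochs are grouped into *periods* of $R$ consecutive epochs. As in randomized doubling, the boundaries are shifted: the first period has a uniformly random length in $\{1,\dots,R\}$. Each period starts from empty machines.

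Within a period, jobs are cut into $k$ pieces and placed as in Lemma 2.1. Suppose that a job has no admissible option, or that placing it would raise $\Phi$ above $\epsilon^{-2}$ times its value at the start of the epoch. Then the epoch ends and the job is tried in the next one. By Lemma 2.1, the algorithm never passes the first epoch $i^*$ with $\Lambda_{i^*}\ge\mathrm{OPT}$.

Fix the shift and a period. The fractional assignment is now deterministic. For large $L$, its final scaled loads satisfy
$$\sum_j\alpha^{x_j}\le md\,\epsilon^{-2R}\le md\,e^{\epsilon L},\qquad\text{and so }x_j\le2L.\tag{4.3}$$

*The rounding.* Take $r$ from Lemma 2.2. Let $\theta=\max\{\sqrt\epsilon,\ln r\}$ and $c=e^\theta-1\le1$. If the current job has scaled load $w_j\le1$ on resource $j$, put $v_j=e^{\theta w_j}-1\le cw_j$.

The $k$ pieces of the job play a knockout tournament, which is a form of pipage rounding [1]. When two pieces of mass $z\le1/2$ meet, one takes mass $2z$ and the other disappears. The job goes to the machine of the last piece. Pieces on the same machine simply merge.

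For pieces on distinct machines, we play a match of the game, and the machine with sign $+1$ takes the mass. Let $z_a\ge z$ be the current mass of the job on machine $a$. The size of a resource $j$ of $a$ is
$$s_j=\frac{zv_j}{1+z_av_j}\le\min\{1/3,\,w_j\}.$$
The match multiplies $1+z_av_j$ by exactly $1+\sigma s_j$. Taking the product over the jobs of the period, the scaled integral load $\ell_j$ satisfies
$$e^{\theta\ell_j}\le\varphi_je^{cx_j}.\tag{4.4}$$

For a resource $j$ of $a$, let $u_j(b)$ be $k$ times the sum of $w_j$ over the jobs with pieces on both $a$ and $b$. A job has fewer than $k$ matches and meets at most $k$ machines. So $\sum_bu_j(b)\le k^3x_j$, and the game is $2k^3$-bounded.

Apply Lemma 4.1 with $p_j=\alpha^{x_j}$. By (4.3), with probability $1-o(1)$ every $j$ has $\varphi_j\le de^{\epsilon L}$ and $\varphi_je^{x_j}\le md\,e^{4\epsilon L}$. Then (4.4) gives
$$e^{\theta\ell_j}\le\varphi_j^{1-c}(\varphi_je^{x_j})^c\le d\,m^ce^{4\epsilon L},$$
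that is, $\ell_j\le F(\theta)+4\sqrt\epsilon L$.

Write $\rho=\rho(m,d)\ge L$. Raising $\theta$ from $\ln r$ to $\sqrt\epsilon$ increases $F$ by at most $\sqrt\epsilon\ln m$, so $\ell_j\le(1+5\sqrt\epsilon)\rho$. In all cases $\ell_j\le kx_j\le2kL$. Hence, for large $L$, the expected scaled makespan of the period is at most $(1+6\sqrt\epsilon)\rho$.

*Summing over periods.* The period containing $i^*$ uses scales at most $\Lambda_{i^*}$. Each earlier epoch ends a period with probability $1/R$. The expected makespan is therefore at most
$$(1+6\sqrt\epsilon)\rho\Big(\Lambda_{i^*}+\frac1R\sum_{i<i^*}\Lambda_i\Big)\le(1+6\sqrt\epsilon)(1+\epsilon)^2\rho\cdot\mathrm{OPT}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

## 5 Lower bounds

We construct input distributions on which every deterministic algorithm has large expected cost. Averaging then gives the same bounds for randomized algorithms. Fix an integer $K\ge8$ and let $H=K^2$. We write $o_K(1)$ for quantities that vanish as $K\to\infty$, with the later parameters taken sufficiently large.

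Both constructions use two ingredients. The first is a variant of the random removal of machines in [5].

An *elimination* of depth $n$ has $n$ *stages*. A stage starts with the set $A=\mathbb Z_K$ and has $K-1$ *rounds*, each consisting of $H$ *batches*. After every batch, a uniformly random *key* in $\mathbb Z_K$ is drawn for that batch. After every round, a uniformly random element is removed from $A$. Let $a^*_s$ be the element left at the end of stage $s$. During stage $s$, a string in $\mathbb Z_K^n$ is *alive* if it begins with $a^*_1\cdots a^*_{s-1}a$ for some $a\in A$. Every string other than $a^*$ dies at the end of exactly one round.

Suppose that in every batch a player, who knows the past, distributes one unit among the pairs $(a,o)\in A\times\mathbb Z_K$. We call $o$ a *shape*. The *dose* of stage $s$ is the total amount given to pairs $(a^*_s,o)$ in which $o$ differs from the key of its batch, divided by $H+K$. This lies in $[0,K]$. When the player decides, $a^*_s$ is uniform in $A$, and the key is uniform and independent of it. So the conditional mean of the dose, given the earlier stages, is
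$$\mu=\frac{H(1-1/K)}{H+K}\sum_{i=2}^K\frac1i .$$
The dose of the elimination is the sum over its stages. We put
$$t=\Big\lfloor\frac{K}{K+1}(\mu-1)n\Big\rfloor,\qquad\text{so that}\qquad(1-o_K(1))\,n\ln K\le t\le n(\ln K-1).$$

The second ingredient makes the key shapes fit together while the other shapes collide. A random *pattern* has an independent bit for each batch and shape. In the $h$-th batch of a round, each bit equals 1 with probability $1/(H+K+1-h)$. The pattern *accepts* a shape in a batch if the corresponding bit is 1 and, in every earlier batch of the same round, the bit of the key was 0. Acceptance depends only on earlier keys. A pattern accepts the key at most once per round.

**Lemma 5.1.** *Let $n$ be large in terms of $K$, and fix $r\in[1,2]$ and all keys. Select pairs consisting of a batch and a non-key shape independently, with probabilities that sum to at least $(H+K)(\mu-1)n$. Then an independent random pattern accepts at least $(1-3/K)rt$ selected pairs with probability at least $e^{-t\psi(r)}/t$.*

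*Proof.* By a telescoping product, each pair is accepted with probability $1/(H+K)$. Condition on the bits of the keys. The number $X$ of accepted selected pairs is now a sum of independent Bernoulli variables, each with mean at most $1/K$.

Its conditional mean is a sum of independent contributions from the rounds, each in $[0,H]$. This sum has expectation at least $(1+1/K)t$ and variance at most $H$ times its expectation. By Chebyshev's inequality, it is at least $t$ with probability at least $1/2$.

In that event, lower the Bernoulli means until they sum to $t$. Each Bernoulli variable dominates the indicator that a Poisson variable of the same mean is positive. So $X$ dominates the number of cells occupied by $\mathrm{Poisson}(t)$ independent balls, where each cell has probability at most $1/(Kt)$.

Given $z=\lfloor rt\rfloor$ balls, the expected number of colliding pairs is at most $z^2/(2Kt)\le z/K$. Thus, with probability at least $1/2$, at least $(1-2/K)z\ge(1-3/K)rt$ cells are occupied. Finally, Stirling's formula gives $\frac14e^{-t}t^z/z!\ge e^{-t\psi(r)}/t$ for large $t$. ∎

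**Theorem 5.1.** *As $m\to\infty$, uniformly in $d\ge1$, every randomized online algorithm for vector scheduling on unrelated machines has expected makespan at least $(1-o(1))\rho(m,d)$ on some instance with entries in $\{0,1,\infty\}$ and optimum at most 1.*

*Proof.* Take $T$ and $r$ from Lemma 2.2 and let $I=\psi(r)T=L-T$.

If $I<\sqrt T$, then $\rho(m,d)=(1+o(1))\ln m$, and the instance of [5] suffices. Order the machines randomly, and allow the $i$-th of $m$ unit jobs on all but the first $i-1$ machines. The last machine has expected load $\sum_{i\le m}1/i$.

Now suppose that $I\ge\sqrt T$. Let $n$ be the largest integer with $K^{n+3}\le e^T/4$, and let $d'=\lfloor e^I\rfloor$.

*Patterns.* Draw $d'$ independent patterns. Fix a sequence of keys and a set of at least $(H+K)(\mu-1)n$ non-key pairs. By Lemma 5.1, the probability that no pattern accepts $(1-3/K)rt$ of these pairs is at most
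$$\exp\big(-d'e^{-t\psi(r)}/t\big)\le\exp\big(-e^{\sqrt T/\ln K}/(2T)\big).$$
Here we used $t\le(1-1/\ln K)T$. There are only $e^{O(T)}$ choices of the keys and the set. So we can fix patterns that succeed for all choices.

*The instance.* We first use virtual machines $(g,a,z)\in[K^2]\times\mathbb Z_K^n\times\mathbb Z_K$, each with one dimension per pattern. For $g=1,\dots,K^2$ in turn, run an independent elimination.

In each batch of stage $s$, present one job for every suffix $(a_{s+1},\dots,a_n)$ and every $y\in\mathbb Z_K$. The job is allowed on the machines $(g,a,z)$ for which $a$ is alive and has this suffix. On such a machine its shape is $y+z$. It has load 1 in the dimensions whose patterns accept that shape, and load 0 in the others.

The offline schedule uses the string that dies at the end of the round, and the $z$ for which $y+z$ is the key. Each machine is then used in at most one round, in which it receives one job of the key shape per batch. So the optimum is at most 1.

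For each suffix, the online assignment of the $K$ jobs of a batch, each counted as $1/K$, distributes one unit among the pairs $(a_s,o)$. The suffix of $a^*$ is independent of the first $s$ stages. Hence the total dose collected along $a^*$ has mean $\mu n$. It is at most $Kn$, so it is at least $(\mu-1)n$ with probability at least $1/K$.

In that event, some machine $(g,a^*,z)$ receives at least $(H+K)(\mu-1)n$ jobs of non-key shapes. These correspond to distinct pairs of a batch and a shape, so one dimension has load at least $(1-3/K)rt$. The argument holds conditionally on the earlier values of $g$. The expected makespan is therefore at least
$$(1-e^{-K})(1-3/K)rt=(1-o_K(1))\rho(m,d).$$

*Real machines.* Give $(g,a,z)$ the color $(a_1+\dots+a_n,\,z)\in\mathbb Z_K^2$. The virtual machines allowed for one job have distinct colors. Reserve $\lfloor m/K^2\rfloor$ real machines for each color, and spread that color evenly over them, using disjoint dimensions. Each job then has at most one option on any real machine. A real machine hosts at most $\lceil e^T/(2m)\rceil\le e^T/m$ virtual machines, so it needs at most $e^{T+I}/m=d$ dimensions. ∎

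**Corollary 5.1.** *As $m\to\infty$, uniformly in $d\ge1$, no deterministic online algorithm for vector scheduling on unrelated machines is better than $(1-o(1))\log(md)$-competitive.*

*Proof.* Run the tournament of [5] on $2^{\lfloor\log m\rfloor}$ machines. Pair the machines, give each pair a job with load 1 in all dimensions, and keep the machines chosen by the algorithm. Repeat until $2^{\lceil\sqrt{\log m}\rceil}$ machines remain. They have load $(1-o(1))\log m$ in every dimension, while the offline schedule uses only the discarded machines, once each. Applying Theorem 5.1 to the remaining machines adds at least $(1-o(1))\log d$, by Lemma 2.2. ∎

We turn to routing. The construction above cannot be used directly, because its options overlap heavily and the corresponding paths would create shortcuts. Instead, we use many eliminations of constant depth. Each option will consist of a bounded number of segments of long disjoint paths. After each elimination, we merge adjacent segments so that most merged segments contain an unusually loaded edge.

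To exclude unintended paths, we use a random structure with few short cycles. Random constructions of this kind are familiar from hardness proofs for offline routing [2, 11].

**Theorem 5.2.** *For every $\epsilon>0$ and all sufficiently large $m$, there is a directed acyclic network with at most $m$ edges, all of capacity 1, with the following property. Every randomized online algorithm has expected congestion at least $(1-\epsilon)\log m$ on some sequence of unit demands that can be routed on edge-disjoint paths.*

*Proof.* Fix $n\ge K^4$ large enough for Lemma 5.1, and put
$$\ell=(1-3/K)2t,\qquad q=e^{-t\psi(2)}/t,\qquad b=K\lceil\ln(2K)/q\rceil.$$
We will choose integers $\lambda$, $C$ and $J$ that depend only on $K$ and $n$. The number $S$ of *phases* tends to infinity.

*Rails.* The network contains disjoint directed paths with $b^S$ edges, called *rails*. They are indexed by
$$(\mathbb Z_K^n)^S\times[J]\times\big[\lambda\lceil e^{\sqrt S}\rceil\big].$$
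The coordinate in $[J]$ is the *layer* of the rail. A *block* of phase $f$ is the set of rails with given values of the first $f-1$ strings. Its size is $\lambda M$, for an integer $M=M_f\ge e^{\sqrt S}$.

Cut every rail into consecutive *$f$-intervals* of $b^f$ edges. An $f$-interval has $b$ *children*, which are $(f-1)$-intervals. Its *position* is its index along the rail.

*Wirings.* A *history* is a possible record of the keys and removals preceding a batch of an elimination. The number $h_0$ of histories depends only on $K$ and $n$.

A random *wiring* of a block makes the following independent choices for each rail of the block and each $c\in[b]$. It draws a pattern, and it draws a uniform *label* in $[M]$ for each history and shape. Every block receives $C$ independent wirings.

A *ticket* consists of a wiring, an index $c\in[b]$, a history and a number $x\in[M]$. The *incidence multigraph* joins a rail of the block to this ticket once for each shape whose label is $x$. A rail is *spoiled* for a wiring if either of the following holds:

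- It lies on a cycle of length at most $2J$ in the incidence multigraph. Two parallel edges count as a cycle.
- It shares a ticket of that wiring with another rail of its layer.

A ticket of phase $f$ has one *branch* for each pair $(a,o)\in A\times\mathbb Z_K$, where $A$ is determined by its history. The branch consists of the unspoiled rails of the block that meet three conditions:

- The $f$-th string of the rail is alive, with digit $a$ in the current stage.
- Its pattern accepts $o$.
- Its label for $o$ is $x$.

These rails lie in distinct layers.

*The network.* For each ticket of phase $f$ and each position $P$ of an $f$-interval, create a source and a sink. For every branch of the ticket, add new *connector* edges that complete a path from the source to the sink. This path traverses child $c$ of $P$ on each rail of the branch, in increasing order of layers. An empty branch gives a direct edge. Parallel edges may be subdivided if a simple graph is desired. The network is acyclic.

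We claim that these are the only paths from this source to this sink. Any such path visits at most $J$ rails, in increasing layers. Suppose that it uses a connector of another ticket, and take a maximal run of consecutive such connectors. The run joins two distinct rails that lie on branches of our ticket. In the incidence multigraph, it gives a walk between them of length at most $2(J-1)$ that avoids our ticket. Hence both rails lie on a cycle of length at most $2J$, although they are unspoiled. This is a contradiction.

So the path uses only connectors of our ticket. An unspoiled rail lies on at most one of its branches, and therefore the path follows a single branch. Connectors preserve the position, and moving along a rail can only increase it. The path starts and ends at position $P$, so it stays at $P$ throughout. This proves the claim.

*Good wirings.* Fix a block. A *target* assigns to each of its rails $v$ a set $\Gamma_v\subseteq[b]$ of size $2b/K$. A *response* consists of a complete outcome of an elimination and a choice of a pair $(a,o)$ for every batch, every $c\in[b]$ and every $x\in[M]$. Counting each choice as $1/M$, a response determines a dose for each $c$. Call it *typical* if at most $b/K$ of these doses are below $(\mu-1)n$.

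The *survivors* are the $\lambda MK^{-n}$ rails of the block whose $f$-th string is $a^*$. Given a wiring, a survivor is *hit* in child $c$ by every choice $(a^*_s,o)$, made for $c$ and some $x$, such that its pattern accepts $o$ and its label for $o$ is $x$. A survivor $v$ is *missed* if no child in $\Gamma_v$ gets at least $\ell$ hits. The wiring is *good* for the target if every typical response misses at most a $1/K$ fraction of the survivors.

Fix a target and a typical response. The labels of a survivor select pairs of a batch and a shape independently, with probabilities equal to the amounts chosen by the response. At least $b/K$ children in $\Gamma_v$ have dose at least $(\mu-1)n$. By Lemma 5.1 with $r=2$, the survivor is missed with probability at most $(1-q)^{b/K}\le1/(2K)$.

Different survivors are independent. By Hoeffding's inequality, more than a $1/K$ fraction is missed with probability at most $\exp(-\lambda M/(2K^{n+2}))$. There are $e^{O(M)}$ responses, with a constant that depends only on $K$ and $n$. We can thus choose $\lambda$ so that a random wiring is good for a given target with probability at least $1-e^{-M}$.

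There are at most $2^{b\lambda M}$ targets. The probability that, for some target, more than $C/K$ of the wirings of the block are not good is at most $2^{b\lambda M}2^Ce^{-CM/K}$. Choose $C$ so that this is at most $e^{-M}$. There are $e^{O(S)}$ blocks and $M\ge e^{\sqrt S}$. So, with probability $1-o(1)$:

(a) In every block and for every target, at least a $1-1/K$ fraction of the wirings is good.

*Few rails are spoiled.* The probability that a given rail shares a ticket of a given wiring with another rail of its layer is at most $bh_0K^2\lambda/J$. Choose $J$ so that this is at most $1/(8K)$.

Every rail has $D=SCbh_0K$ labels. A cycle of length $2i$ through a given rail consists of $i$ disjoint pairs of equal labels. Build it one pair at a time. There are at most $D$ choices for a label of the current rail. There are at most $K\lambda M$ choices for its partner, or at most $K$ in the step that closes the cycle. The two labels agree with probability $1/M$, where $M$ belongs to their phase. The expected number of such cycles is thus at most $(DK\lambda)^ie^{-\sqrt S}$, which is $o(1)$ for $i\le J$.

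So a rail is spoiled for a given wiring with probability at most $1/(4K)$. Let $\delta_f$ be the spoiled fraction among all pairs of a rail and a wiring of its phase-$f$ block. By Markov's inequality, with probability at least $3/4$:

(b) $\sum_f\delta_f\le S/K$.

We now fix a network that satisfies (a) and (b).

*The requests.* Phase 1 uses the block of all rails, and phase $f+1$ uses the survivors of phase $f$. In a phase, choose one of the $C$ wirings of the block uniformly and run an independent elimination. In every batch, request one unit between the source and the sink for each $c$, $x$ and $P$, using the chosen wiring and the current history. This distribution does not depend on the algorithm.

The offline solution uses the branch $(a,o)$ in which $a$ is removed at the end of the round and $o$ is the key. Each rail is then used in at most one round. In that round, for each $c$, its pattern accepts the key at most once, and its label singles out one request per position. Connectors are private to their requests. So the offline paths are edge-disjoint.

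*The online cost.* The *height* of an interval is the largest load of its edges. Let $Z_f$ be the average height, after phase $f$, of the $f$-intervals of the survivors. Put $Z_0=0$.

Condition on the first $f-1$ phases and fix a position $P$. For each rail $v$ of the block, let $\Gamma_v$ consist of the $2b/K$ highest children of $P$. This defines a target. By (a), the chosen wiring is good for it with probability at least $1-1/K$.

The algorithm's choices at $P$ form a response. For each $c$, the centered doses of the stages are martingale differences bounded by $K$. By Chebyshev's inequality, the dose is below $(\mu-1)n$ with probability at most $K^2/n\le K^{-2}$. By Markov's inequality, the response is typical with probability at least $1-1/K$. The expected fraction of missed survivors is therefore at most $3/K$.

Consider a survivor $v$ and the heights of the children of $P$ before the phase. Let $\bar h$ be their average, $h^+$ their maximum, and $h^-$ their minimum over $\Gamma_v$. The new height of $P$ is always at least $\bar h$. If $v$ is unspoiled, each hit adds a unit of load to a whole child. So if $v$ is neither spoiled nor missed, the new height is at least
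$$\max\{h^+,\,h^-+\ell\}\ge\tfrac2Kh^++\big(1-\tfrac2K\big)(h^-+\ell)\ge\bar h+\big(1-\tfrac2K\big)\ell.$$

The surviving strings and the wirings are chosen uniformly and independently of the past. Averaging over survivors and positions gives
$$\mathbb EZ_f\ge\mathbb EZ_{f-1}+(1-3/K-\delta_f)(1-2/K)\ell.$$
By (b), the expected congestion is at least
$$\mathbb EZ_S\ge(1-4/K)(1-2/K)\ell S=(1-o_K(1))\,2tS.$$

The number of edges is $O(S)$ times the total length of the rails. Its natural logarithm is at most
$$S(n\ln K+\ln b)+o(S)=(1+o_K(1))\,tS\,(1+\psi(2))=(1+o_K(1))\,2tS\ln2.$$
Choose $K$ large in terms of $\epsilon$, and then the largest $S$ for which this bound is at most $\ln m$. The theorem follows. ∎

Combining the upper and lower bounds yields our main result.

**Theorem 5.3.** *Let $m\to\infty$ and let the adversary be oblivious. For virtual circuit routing in directed networks with $m$ edges, the optimal deterministic and randomized competitive ratios are both $(1+o(1))\log m$. For $d$-dimensional vector scheduling on $m$ unrelated machines, uniformly in $d\ge1$, they are $(1+o(1))\log(md)$ and $(1+o(1))\rho(m,d)$, respectively.*

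## 6 Extensions and open problems

Theorem 3.1 applies to undirected networks and to loads that depend arbitrarily on the edge. The proof of Theorem 5.2 needs directed edges to rule out detours. We do not know the leading constant for undirected networks, or whether randomization improves it.

The paths in our hard networks have polynomial length. It would be interesting to find the randomized ratio when every option uses at most $\Delta$ of $m$ resources. The natural guess is $\rho(m/\Delta,\Delta)$. Lemma 4.1 does not prove this, since it relies on a fixed partition of the resources into machines.

Finally, our lower bounds for vector scheduling require $m\to\infty$. They do not determine the leading constant for a fixed number of machines and growing $d$, and we have not tried to optimize the lower-order terms.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3), 2004.

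[2] M. Andrews and L. Zhang. Hardness of the undirected congestion minimization problem. *SIAM Journal on Computing*, 37(1), 2007.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

[4] Y. Azar, I. R. Cohen, and D. Panigrahi. Randomized algorithms for online vector load balancing. In *Proceedings of SODA*, 2018.

[5] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

[6] Y. Bartal and S. Leonardi. On-line routing in all-optical networks. *Theoretical Computer Science*, 221, 1999.

[7] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures and Algorithms*, 2(4), 1991.

[8] P. Berman, M. Charikar, and M. Karpinski. On-line load balancing for related machines. *Journal of Algorithms*, 35(1), 2000.

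[9] S. Borst and D. Kashaev. Improved online load balancing in the two-norm. arXiv:2511.03345, 2025.

[10] I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *Proceedings of SODA*, 2008.

[11] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proceedings of STOC*, 2007.

[12] Z. Huang, K. Patton, P. Yang, and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

[13] S. Im, N. Kell, J. Kulkarni, and D. Panigrahi. Tight bounds for online vector scheduling. In *Proceedings of FOCS*, 2015.

[14] S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *Proceedings of SODA*, 2020.

[15] S. Li and J. Xian. Online unrelated machine load balancing with predictions revisited. In *Proceedings of ICML*, 2021.

[16] A. Meyerson, A. Roytman, and B. Tagiku. Online multidimensional load balancing. In *Proceedings of APPROX*, 2013.
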